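# On the Boundary Saturation Effect of Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) saturates, and gradient descent and spectral cut-off are the standard remedies. We prove that these remedies fail when the inputs lie in a domain with a boundary. Consider a Matérn kernel, a ReLU neural tangent kernel, or another regular kernel with RKHS $H^s$, on a bounded Lipschitz domain in $\mathbb R^d$. For all smooth targets outside an explicit nowhere dense subspace, the best rate of any spectral algorithm is exactly $n^{-(2s+1)/(2s+1+d)}$, and KRR already attains it. We also find the exact, slower rate when the input density vanishes polynomially at the boundary. Finally, for every kernel with RKHS $H^s$ and every non-zero target in it, there is a ball on which this exponent cannot be improved.

## 1 Introduction

Let $(x_i,y_i)_{i\le n}$ be independent observations of the model $y=f^*(x)+\epsilon$, where $x$ has law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$. KRR, early-stopped gradient descent and spectral cut-off all estimate $f^*$ by applying a filter to the empirical covariance operator of a kernel. The error of these *spectral algorithms* is described by an eigenvalue decay exponent $\beta$ and a source exponent $\alpha$.

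Li, Zhang and Lin (2023) proved that KRR cannot converge faster than $n^{-2/(2+\beta)}$, however large $\alpha$ is. Gradient descent reaches $n^{-\alpha/(\alpha+\beta)}$ for arbitrarily large $\alpha$. The usual conclusion is that a very smooth target calls for a better filter than ridge.

This conclusion reads $\alpha$ as the smoothness of $f^*$, but $\alpha$ also depends on $\mu$. The reading is correct for the usual kernels with uniform inputs on a sphere or torus. We determine what happens on a cube, a ball, or any other bounded Lipschitz domain.

1. **All spectral algorithms saturate, at the same rate.** Let the RKHS be $H^s$, and let the input density behave like the $\gamma$-th power of the distance to the boundary. For standard kernels, a generic smooth target has source exponent exactly
$$\alpha_*=1+\frac1{2s+\gamma}<2 .$$
No filter improves on $n^{-\alpha_*/(\alpha_*+\beta)}$, and KRR attains this rate (Theorem 3.1).

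2. **The smooth targets that escape can be identified.** They form a closed proper subspace. For a stationary kernel, it contains no non-zero target with an irrelevant variable (Theorem 3.2).

3. **No Sobolev kernel and no non-zero target escape on all domains.** This needs only the equivalence of the RKHS and Sobolev norms (Theorem 3.4).

For example, take the neural tangent kernel (NTK) of a deep ReLU network, with uniform inputs on a cube. On a generic $C^\infty$ target, optimally stopped gradient descent has error of exact order $n^{-(d+2)/(2d+2)}$. On the sphere its error is $n^{-1+o(1)}$.

### 1.1 Related work

Upper bounds for spectral algorithms under source conditions are given by Bauer et al. (2007) and Lin et al. (2020). The lower bound of Li, Zhang and Lin (2023) was followed by exact learning curves for analytic filters (Li, Gan, Shi and Lin, 2024) and by results in large dimensions (Lu et al., 2024). These works assume the decay of the target's Mercer coefficients. Here we derive it from the geometry of the inputs.

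A boundary effect of half a derivative is known in other settings. Rice and Rosenblatt (1983) found it for smoothing splines on an interval, and Utreras (1988) studied boundary effects for Tikhonov regularization. Johnson (1998) found it for surface splines. For Green's functions of elliptic differential operators on smooth domains, it follows from interpolation with boundary conditions (Grisvard, 1967). The closest recent work is Karvonen, Santin and Wenzel (2025). They relate source conditions to boundary conditions through Green kernels, and they observe the threshold $1+1/(2s)$ numerically for Matérn interpolation.

Thus the half derivative itself is not new. To our knowledge, the exact statistical rate for all filters, with nonlocal kernels, Lipschitz domains and vanishing densities, is new. So is the obstruction for arbitrary Sobolev kernels.

Our upper estimates adapt the inward translations and bootstrap of Savaré (1998); see also Borthagaray and Nochetto (2023). The boundary form in Appendix C is of Rellich–Pohozaev type; compare Ros-Oton and Serra (2014). The bias–variance organization follows Li, Zhang and Lin (2023).

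**Notation.** We write $X=(x_1,\dots,x_n)$ and $L^2=L^2(\mu)$, while $L^2(\Omega)$ refers to Lebesgue measure. The space $H^r(\Omega)$ consists of restrictions of $H^r(\mathbb R^d)$, with the quotient norm. Norms and inner products without a subscript are those of the RKHS. Positive constants $c,C$ may change from line to line. They never depend on $n$, the sample, or the particular filter.

## 2 Brief review of spectral algorithms and saturation

### 2.1 Regression over a reproducing kernel Hilbert space

Let $k$ be a continuous positive definite kernel on $\mathcal X=\operatorname{supp}\mu$, with RKHS $\mathcal H$ and $\kappa^2=\max_xk(x,x)$. Its integral operator $T$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $L^2$-orthonormal eigenfunctions $e_i$. As an operator on $\mathcal H$, it satisfies $\langle Tg,g\rangle=\|g\|_{L^2}^2$. We use the following standard condition.

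**(A)** There is $\beta\in(0,1)$ with $\lambda_i\asymp i^{-1/\beta}$.

The source condition with exponent $\alpha$ is membership in
$$[\mathcal H]^\alpha=\Big\{\sum_i a_ie_i:\ \sum_i a_i^2\lambda_i^{-\alpha}<\infty\Big\}.$$

**Definition 2.1.** Fix a constant $B\ge2$. A function $\varphi:[0,\kappa^2]\to\mathbb R$ is a *filter at level* $\lambda>0$ if
$$|\varphi(t)|\le \frac B{t+\lambda}\quad\text{for all }t,\qquad |t\varphi(t)|\ge\frac12\quad\text{for }t\ge B\lambda .$$
It is *qualified* if also $|1-t\varphi(t)|\le B\lambda/(t+\lambda)$ for all $t$.

Every regularization family of positive qualification in the sense of Bauer et al. (2007) consists of filters, for a suitable $B$. KRR, gradient flow, spectral cut-off and gradient descent with step sizes at most $\kappa^{-2}$ are qualified with $B=2$.

Put $T_Xg=\frac1n\sum_ig(x_i)k(x_i,\cdot)$. The estimator and its risk are
$$\hat f_\varphi=\varphi(T_X)\frac1n\sum_iy_ik(x_i,\cdot),\qquad R_n(\varphi)=\mathbb E\big[\|\hat f_\varphi-f^*\|_{L^2}^2\mid X\big].$$
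The infimum $\inf_\varphi$ runs over all filters at all levels. It therefore allows a filter chosen with knowledge of $X$ and $f^*$.

### 2.2 The saturation effect

Suppose that (A) holds, $k$ is Hölder continuous, the noise is Gaussian, and $0\ne f^*\in[\mathcal H]^\alpha$ with $\alpha>2$. Then KRR has risk at least of order $n^{-2/(2+\beta)}$ (Li, Zhang and Lin, 2023). Gradient flow attains $n^{-\alpha/(\alpha+\beta)}$ (Lin et al., 2020).

For $\mathcal H=H^s(\Omega)$ and uniform inputs, this comparison is interpreted through the identification $[\mathcal H]^\alpha\cong H^{\alpha s}(\Omega)$. Example 2.1 of Li, Zhang and Lin (2023) states it for all $\alpha>0$. It holds for $\alpha\le1$, but for the kernels of Theorem 3.1 it fails whenever $\alpha\ge1+1/(2s)$. Their saturation theorem does not depend on it.

## 3 Main Results

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $\mathcal X=\overline\Omega$.

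**Assumption 1 (RKHS).** For some real $s>d/2$, we have $\mathcal H=H^s(\Omega)$ with equivalent norms.

**Assumption 2 (Regular kernel).** The kernel extends to a real, symmetric, continuous function on $\mathbb R^d\times\mathbb R^d$ that is the integral kernel of a pseudodifferential operator $P=a(x,D)$ of order $-2s$. That is, for all multi-indices $i,j$,
$$|\partial_x^{i}\partial_\xi^{j}a(x,\xi)|\le C_{ij}(1+|\xi|)^{-2s-|j|}.$$

**Assumption 3 (Design).** For some $\gamma\ge0$, the law $\mu$ has a density $p(x)\asymp\operatorname{dist}(x,\partial\Omega)^\gamma$ on $\Omega$.

**Assumption 4 (Noise).** We have $\mathbb E[\epsilon\mid x]=0$ and $0<\underline\sigma^2\le\mathbb E[\epsilon^2\mid x]\le\overline\sigma^2$.

Matérn kernels of every order and ReLU NTKs satisfy Assumptions 1 and 2 (Section 4). Assumptions 1 and 3 imply (A) with $\beta=d/(2s)$ (Lemma D.2). Set
$$\alpha_*=1+\frac1{2s+\gamma},\qquad r_n=n^{-\alpha_*/(\alpha_*+\beta)} .$$
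For $\gamma=0$ this is $r_n=n^{-(2s+1)/(2s+1+d)}$.

Call $f\in H^{s+1}(\Omega)$ *exceptional* if there is $C$ such that
$$|\langle f,g|_{\mathcal X}\rangle|\le C\|g\|_{H^{s-1}(\mathbb R^d)}\qquad\text{for all }g\in H^s(\mathbb R^d).\tag{1}$$
Informally, one derivative can be moved from $g$ to $f$ without producing a boundary term. Let $\mathcal E$ be the space of exceptional functions. It does not depend on the density $p$.

**Theorem 3.1 (Boundary saturation).** *Let Assumptions 1–4 hold and let $f^*\in H^{s+1}(\Omega)\setminus\mathcal E$. Then $f^*\in[\mathcal H]^\alpha$ if and only if $\alpha<\alpha_*$. For all large $n$, with probability at least $1-n^{-2}$ over $X$, the following hold.*

*(i) We have $\inf_\varphi R_n(\varphi)\ge c\,r_n$.*

*(ii) Every qualified filter at a level $\lambda\in[C\log n/n,\,c]$ satisfies*
$$R_n(\varphi)\asymp\lambda^{\alpha_*}+\frac{\lambda^{-\beta}}n .$$
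*In particular, optimally tuned KRR, gradient descent and spectral cut-off all have risk of order $r_n$.*

*(iii) If $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, then every filter satisfies*
$$\mathbb P\big(\|\hat f_\varphi-f^*\|_{L^2}^2\le c\,r_n\mid X\big)\le\exp(-c\,nr_n).$$

The quantity $nr_n$ is a positive power of $n$. By a union bound, (iii) covers every rule that uses the labels to select among $\exp(c\,nr_n/2)$ candidate filters. Cross-validation over a polynomial grid is an example.

The next theorem describes the excluded targets and shows that they must be excluded.

**Theorem 3.2 (Exceptional targets).** *Let Assumptions 1 and 2 hold.*

*(i) The space $\mathcal E$ is a closed proper subspace of $H^{s+1}(\Omega)$. Non-exceptional functions are open and dense in $C^\infty(\mathcal X)$ and in every $H^r(\Omega)$ with $r\ge s+1$.*

*(ii) Let $W$ be a smooth vector field with no complete orbit contained in $\mathcal X$, and suppose that $(W_x+W_y)k=0$ on $\Omega\times\Omega$ in the sense of distributions. Then no non-zero $f\in H^{s+1}(\Omega)$ with $Wf=0$ is exceptional.*

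*(iii) If Assumptions 3 and 4 also hold and $f^*\in\mathcal E$, then suitably tuned KRR has risk $O_{\mathbb P}(n^{-q}r_n)$ for some $q>0$.*

Below the threshold, extra smoothness does help.

**Proposition 3.3.** *Let Assumptions 1–4 hold, let $s\le r<s+\frac12$, and put $\alpha=1+\frac{2(r-s)}{2s+\gamma}$. For large $n$, with probability at least $1-n^{-2}$, every qualified filter at level $n^{-1/(\alpha+\beta)}$ has risk at most $Cn^{-\alpha/(\alpha+\beta)}$, uniformly over the unit ball of $H^r(\Omega)$.*

For $\gamma=0$ this is the minimax rate $n^{-2r/(2r+d)}$. By Theorems 3.1 and 3.2, no spectral algorithm attains that rate when $r>s+\frac12$. So saturation sets in exactly at smoothness $s+\frac12$.

One might hope to avoid the effect by designing another kernel with the same RKHS, or by matching the kernel to the target. The last theorem shows that neither can succeed on all domains. It does not use Assumption 2.

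**Theorem 3.4 (Every kernel and every target).** *Let $k$ satisfy Assumption 1 on a closed ball $\mathcal X_0$, and let $f^*$ be any non-zero function in its RKHS. There is a closed ball $\mathcal X\subseteq\mathcal X_0$ with the following property.*

*Let $\gamma\ge0$. Let $\mu$ have a density on $\mathcal X$ that is continuous and positive in the interior and at most $C\operatorname{dist}(x,\partial\mathcal X)^\gamma$. Then $f^*\notin[\mathcal H]^{\alpha_*}$. Under Assumption 4, for every $\varepsilon>0$ there are infinitely many $n$ such that*
$$\inf_\varphi R_n(\varphi)\ge n^{-\varepsilon}r_n$$
*with probability at least $1-n^{-2}$.*

**Remark 3.5.** Smoothing the edge of the distribution makes matters worse. A $C^\infty$ bump density on $\mathcal X$ satisfies the hypothesis for every $\gamma$. Then $f^*$ satisfies no source condition with $\alpha>1$, and no spectral algorithm improves the exponent $1/(1+\beta)$ that holds for every member of $\mathcal H$.

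### 3.1 Sketch of the proof

The complete proofs are in the appendices. The central quantity is
$$S(\lambda)=\lambda\langle f^*,(T+\lambda)^{-1}f^*\rangle=\sup_{g\ne0}\frac{\langle f^*,g\rangle^2}{\|g\|^2+\lambda^{-1}\|g\|_{L^2}^2}.\tag{2}$$
The second expression can be estimated without knowing any eigenfunction.

**The boundary layer.** Remove a layer of width $t$ from the domain. The squared RKHS norm of $f^*$ drops by $\|g\|^2$, where $g$ is the projection of $f^*$ onto the functions supported in that layer. Such a function satisfies $\|g\|_{L^2}^2\le Ct^{2s+\gamma}\|g\|^2$. By (2), a drop of order $t$ forces $S(t^{2s+\gamma})\ge ct$.

For an arbitrary Sobolev kernel, we shrink a ball towards a suitable point. The norm decreases along the way, so at some radius it drops at least linearly. This gives Theorem 3.4.

For a regular kernel, we show on every domain that the drop is $tQ(f^*)+o(t)$. Here $Q$ is a non-negative quadratic form with null space $\mathcal E$. Mollifying along inward directions gives the matching upper bound on $S$.

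**The bias and variance terms.** If $S(\lambda)\asymp\lambda^{\alpha_*-1}$, the target has mass in every sufficiently wide spectral band. A filter at level $\lambda$ misses a band below $\lambda$, which costs squared bias $\lambda^{\alpha_*}$. It also passes the noise in about $\lambda^{-\beta}$ directions. Both estimates use only operator inequalities, so the filter may be discontinuous.

## 4 Examples

**Matérn kernels.** The spectral density is proportional to $(\ell^{-2}+|\xi|^2)^{-s}$, so Assumptions 1 and 2 hold. Theorem 3.2(ii) applies to every non-zero constant vector field. Hence, on every Lipschitz domain, every non-zero smooth target that is constant in some direction has exact rate $r_n$. This includes the constant function $1$ and all multi-index models with fewer than $d$ indices.

**Neural tangent kernels.** Put $\tilde x=(x,1)$. Let $\vartheta_0$ be the angle between $\tilde x$ and $\tilde y$, and define $\pi\cos\vartheta_{l+1}=\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l$. The NTK of the ReLU network with $L\ge2$ hidden layers studied by Li, Yu, Chen and Lin (2024) is
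$$k(x,y)=1+|\tilde x||\tilde y|\sum_{l=0}^L\cos\vartheta_l\prod_{j=l}^{L-1}\Big(1-\frac{\vartheta_j}\pi\Big).\tag{3}$$
By Lemma D.4 it satisfies Assumptions 1 and 2 with $s=(d+1)/2$. For $\gamma=0$, we get $r_n=n^{-(d+2)/(2d+2)}$ at every depth. If $\mathcal X\subset\{x_1>0\}$, the field $W=x_1\partial_2-x_2\partial_1$ shows that this rate applies to every non-zero smooth target independent of $x_1$ and $x_2$.

**The interval.** The main experiment of Li, Zhang and Lin (2023) uses $k=\min(x,y)$ on $[0,1]$, uniform inputs, and eigenfunctions as targets. There gradient flow beats the KRR rate $n^{-4/5}$. Take instead $f^*(x)=x=k(1,x)$. Since $\lambda_i=((i-\frac12)\pi)^{-2}$ and $e_i(1)^2=2$,
$$S(\lambda)=2\sum_i\frac{\lambda\lambda_i}{\lambda+\lambda_i}=\sqrt\lambda\,\tanh(\lambda^{-1/2}).$$
By Proposition B.4, the best rate of both algorithms is now $n^{-3/4}$.

## 5 Conclusion

For regular kernels of finite smoothness on a bounded domain, the boundary limits the rate on generic smooth targets before the qualification of KRR does. Replacing ridge by another filter then improves the optimally tuned risk by at most a constant factor.

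Our results concern a fixed kernel and filters in the sense of Definition 2.1. They do not cover kernels that change with $n$, or methods such as conjugate gradients that build the filter from the labels.

## Appendix A. Basic facts in RKHS

From here on we write $f$ for $f^*$.

### A.1 The spectral measure

For $f=\sum_ia_ie_i\in\mathcal H$, let $\nu=\sum_ia_i^2\lambda_i^{-1}\delta_{\lambda_i}$. Then
$$S(\lambda)=\int\frac\lambda{t+\lambda}\,d\nu(t)\le\|f\|^2,$$
and $f\in[\mathcal H]^{1+\theta}$ exactly when $\int t^{-\theta}d\nu<\infty$. The variational formula in (2) is the Cauchy–Schwarz inequality for the form $\langle(T+\lambda)\cdot,\cdot\rangle$.

**Lemma A.1.** *Let $0<\theta<1$. All asymptotics are as $\lambda\to0$.*

*(a) If $f\in[\mathcal H]^{1+\theta}$, then $S(\lambda)=o(\lambda^\theta)$.*

*(b) If $S(\lambda)=O(\lambda^\theta)$, then $f\in[\mathcal H]^\alpha$ for all $\alpha<1+\theta$.*

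*(c) If $S(\lambda)\asymp\lambda^\theta$, there is $A>1$ with $\nu([\lambda/A,A\lambda])\ge c\lambda^\theta$ for all small $\lambda$.*

*Proof.* For (a), apply dominated convergence: $\lambda^{1-\theta}t^\theta/(t+\lambda)$ is at most $1$ and tends to $0$. For (b), sum the bound $\nu((0,\lambda])\le2S(\lambda)$ over dyadic $\lambda$. For (c), splitting the integral at $\lambda/A$ and $A\lambda$ gives
$$S(\lambda)\le2S(\lambda/A)+\nu([\lambda/A,A\lambda])+\tfrac2AS(A\lambda).$$
The outer terms are at most $C(A^{-\theta}+A^{\theta-1})\lambda^\theta$. Take $A$ large. ∎

### A.2 Restriction and duality

For $Y\subset\mathcal X$, the RKHS of $k$ on $Y$ consists of the restrictions of $\mathcal H$. If $\Pi$ projects orthogonally onto the functions vanishing on $Y$, then
$$\|f|_Y\|_{\mathcal H(Y)}^2=\|f\|^2-\|\Pi f\|^2.\tag{4}$$

Let $(\cdot,\cdot)$ denote the distributional pairing. Let $H^{-s}_{\mathcal X}$ consist of the elements of $H^{-s}(\mathbb R^d)$ supported in $\mathcal X$. For a Lipschitz domain, $H^{-s}_{\mathcal X}$ is the dual of $H^s(\Omega)$, and $C_c^\infty(\Omega)$ is dense in it (McLean, 2000, Theorems 3.29–3.30).

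Under Assumption 1, the relation $(u_f,g)=\langle f,g\rangle$ therefore defines an isomorphism $f\mapsto u_f$ from $\mathcal H$ onto $H^{-s}_{\mathcal X}$. Under Assumption 2, $P:H^{-s}\to H^s$ is bounded, and
$$f=(Pu_f)|_\Omega,\qquad\|f\|^2=(u_f,Pu_f)\asymp\|u_f\|_{H^{-s}}^2.\tag{5}$$
Indeed, the first identity is the reproducing property when $u_f\in C_c^\infty(\Omega)$, and it extends by density. Condition (1) says precisely that $u_f\in H^{1-s}(\mathbb R^d)$.

## Appendix B. Proof of the main theorems

Sections B.1–B.4 use only (A), Assumption 4 and $f\in\mathcal H$. Let $\ell_n=C\log n/n$ be as in Lemma D.1. We work on the event of that lemma, where
$$\tfrac12(T+\lambda)\preceq T_X+\lambda\preceq2(T+\lambda)\qquad\text{for all }\lambda\ge\ell_n.\tag{6}$$

### B.1 Bias–variance decomposition

Put
$$b_\varphi=f-T_X\varphi(T_X)f,\qquad Z=T_X^{1/2}\varphi(T_X),\qquad\Sigma=T^{1/2}Z^2T^{1/2}.$$
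We have $\hat f_\varphi-f=-b_\varphi+\frac1n\sum_i\epsilon_i\varphi(T_X)k(x_i,\cdot)$. Hence $R_n(\varphi)=\mathbf{Bias}^2+\mathbf{Var}$, where
$$\mathbf{Bias}=\|T^{1/2}b_\varphi\|,\qquad\frac{\underline\sigma^2}n\operatorname{Tr}\Sigma\le\mathbf{Var}\le\frac{\overline\sigma^2}n\operatorname{Tr}\Sigma.$$
For a filter at level $\lambda$ and any $\Lambda\in[\ell_n,\lambda]$, (6) gives
$$Z^2\preceq B^2(T_X+\Lambda)^{-1}\preceq2B^2(T+\Lambda)^{-1}.\tag{7}$$

**Lemma B.1.** *A filter at level $\lambda\ge\ell_n$ satisfies $\|\Sigma\|\le2B^2$ and $\mathbf{Var}\le C\lambda^{-\beta}/n$. If it is qualified, then $\mathbf{Bias}^2\le4B^2\lambda S(\lambda)$.*

*Proof.* By (7), $\Sigma\preceq2B^2T(T+\lambda)^{-1}$. The trace of this operator is at most $C\lambda^{-\beta}$ by (A). For a qualified filter, two applications of (6) give
$$\mathbf{Bias}^2\le2\|(T_X+\lambda)^{1/2}b_\varphi\|^2\le2B^2\lambda^2\langle f,(T_X+\lambda)^{-1}f\rangle\le4B^2\lambda S(\lambda).\qquad∎$$

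### B.2 Lower bound for the bias term

**Lemma B.2.** *Let $0<a\le b$ and $b,\Lambda\ge\ell_n$. Every filter at a level $\lambda\ge\Lambda$ satisfies*
$$\mathbf{Bias}\ge\sqrt a\Big(\sqrt{\nu([a,b])}-3B\sqrt{bS(\Lambda)/\Lambda}\Big).$$

*Proof.* Let $g=\mathbf 1_{[a,b]}(T)f$, so that $\|g\|^2=\langle f,g\rangle=\nu([a,b])$. We may assume $g\ne0$. Write
$$\|g\|^2=\langle b_\varphi,g\rangle+\langle Zf,T_X^{1/2}g\rangle .$$
The first term is at most $\|T^{1/2}b_\varphi\|\,\|T^{-1/2}g\|\le a^{-1/2}\,\mathbf{Bias}\,\|g\|$. For the second, (7) gives $\|Zf\|^2\le2B^2S(\Lambda)/\Lambda$, and (6) gives $\|T_X^{1/2}g\|^2\le2(b+\ell_n)\|g\|^2\le4b\|g\|^2$. Divide by $\|g\|$. ∎

### B.3 Lower bound for the variance term

**Lemma B.3.** *Let $\ell_n\le\Lambda\le c$. For every filter at a level $\lambda\le\Lambda$, at least $c\Lambda^{-\beta}$ eigenvalues of $\Sigma$ are $\ge1/16$. In particular, $\mathbf{Var}\ge c\Lambda^{-\beta}/n$.*

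*Proof.* By (6), $T_X\succeq\frac12(T-\ell_n)$. By the min–max principle, $T_X$ has at least as many eigenvalues $\ge B\Lambda$ as $T$ has eigenvalues $\ge3B\Lambda$. By (A), there are at least $c\Lambda^{-\beta}$ of these.

Also by (6), $ZTZ\succeq\frac12Z^2(T_X-\ell_n)$. At an eigenvalue $t\ge B\Lambda\ge2\ell_n$ of $T_X$, the right side has eigenvalue
$$\tfrac12t\varphi(t)^2(t-\ell_n)\ge\tfrac14t^2\varphi(t)^2\ge\tfrac1{16}.$$
Apply the min–max principle again, and note that $ZTZ$ and $\Sigma$ have the same non-zero eigenvalues. ∎

### B.4 From the spectral measure to the risk

**Proposition B.4.** *Suppose that $S(\lambda)\asymp\lambda^\theta$ as $\lambda\to0$, where $0<\theta<1$. Then all conclusions of Theorem 3.1 hold with $1+\theta$ in place of $\alpha_*$.*

*Proof.* The statement on source conditions is Lemma A.1(a,b).

Apply Lemma B.2 to the interval $[\eta\Lambda/A,\,A\eta\Lambda]$, with $A$ from Lemma A.1(c) and $0<\eta<1$. For small $\Lambda$ with $\min(1,A\eta)\Lambda\ge\ell_n$, this gives
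$$\mathbf{Bias}\ge\sqrt{\eta\Lambda/A}\;\Lambda^{\theta/2}\big(c\eta^{\theta/2}-C\sqrt{A\eta}\big).$$
Since $\theta<1$, we can fix $\eta$ so that the bracket is positive. Thus
$$\mathbf{Bias}^2\ge c\Lambda^{1+\theta}\qquad\text{whenever }\lambda\ge\Lambda\text{ and }C\ell_n\le\Lambda\le c.\tag{8}$$

Taking $\Lambda=\lambda$ in (8) and Lemma B.3, and using Lemma B.1, proves (ii).

Now take $\Lambda=n^{-1/(1+\theta+\beta)}$, so that $\Lambda^{1+\theta}=\Lambda^{-\beta}/n=r_n$. Part (i) follows from (8) when $\lambda\ge\Lambda$, and from Lemma B.3 otherwise.

For (iii), condition on $X$. The vector $T^{1/2}(\hat f_\varphi-f)$ is Gaussian, with mean $-T^{1/2}b_\varphi$ and covariance $\sigma^2\Sigma/n$.

*Case 1: $\lambda\ge\Lambda$.* Its component in the direction of the mean has expectation at least $c\sqrt{r_n}$ and variance at most $2B^2\sigma^2/n$. This component falls below half its expectation with probability at most $e^{-cnr_n}$.

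*Case 2: $\lambda<\Lambda$.* Project onto the $N\ge cnr_n$ eigenvectors from Lemma B.3. By Anderson's inequality, removing the mean can only increase the probability of a centred ball. So the squared norm is at most $\sigma^2N/(32n)$ with probability at most $\mathbb P(\chi_N^2\le N/2)\le e^{-N/16}$. ∎

**Proposition B.5.** *Suppose that $f\notin[\mathcal H]^{1+\theta}$, where $0<\theta<1$. For every $\varepsilon>0$ there are infinitely many $n$ such that, on the event (6),*
$$\inf_\varphi R_n(\varphi)\ge n^{-(1+\theta)/(1+\theta+\beta)-\varepsilon}.$$

*Proof.* Let $\theta_0=\sup\{\tau\ge0:\int t^{-\tau}d\nu<\infty\}$, so that $\theta_0\le\theta$. Fix $0<\eta<(1-\theta_0)/2$.

We have $S(\Lambda)\le C\Lambda^{\theta_0-\eta}$ for $\Lambda\le1$. This follows from Lemma A.1(a), or from $S\le\|f\|^2$ if $\theta_0\le\eta$. There are also arbitrarily small $b$ with $\nu([b/2,b])\ge b^{\theta_0+\eta}$, since otherwise $\int t^{-\theta_0-\eta/2}d\nu$ would be finite.

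For such $b$, put
$$q=\frac{1-\theta_0-2\eta}{1-\theta_0+\eta},\qquad\Lambda=b^q,\qquad n=\lceil b^{-(1+\theta_0+\beta)}\rceil .$$
For small $b$ we have $\Lambda\ge b\ge\ell_n$ and $bS(\Lambda)/\Lambda\le Cb^{\theta_0+2\eta}$.

At levels $\lambda\ge\Lambda$, Lemma B.2 gives $\mathbf{Bias}^2\ge cb^{1+\theta_0+\eta}$. At the other levels, Lemma B.3 gives $\mathbf{Var}\ge cb^{1+\theta_0+(1-q)\beta}$. Since $q\to1$ as $\eta\to0$, a small $\eta$ yields the claim with $\theta_0$ in place of $\theta$. That bound implies the stated one. ∎

### B.5 Proof of Theorems 3.1 and 3.2 and Proposition 3.3

Theorem 3.1 follows from Propositions C.5(a) and B.4. Parts (i) and (ii) of Theorem 3.2 are proved in Lemma C.3.

By Lemma B.1, a bound $S(\lambda)\le C\lambda^{\alpha-1}$ with $\alpha\ge1$ gives risk at most $Cn^{-\alpha/(\alpha+\beta)}$ for qualified filters at level $n^{-1/(\alpha+\beta)}$. So Theorem 3.2(iii) follows from Proposition C.5(b). Proposition 3.3 follows from Proposition C.5(c), or from $S\le\|f\|^2$ when $r=s$. ∎

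### B.6 Proof of Theorem 3.4

Let $\mathcal H_0$ be the RKHS on $\mathcal X_0$. For an interior point $x_0$ and $0<t\le1$, define
$$D_t=x_0+t(\mathcal X_0-x_0),\qquad\mathcal Z_t=\{g\in\mathcal H_0:g|_{D_t}=0\},\qquad J(t)=\|f|_{D_t}\|^2_{\mathcal H(D_t)} .$$
The balls $D_t$ increase with $t$, so $J$ is non-decreasing by (4).

*The function $J$ is right-continuous.* Let $g\in\mathcal Z_t$ and $t<a<1$. The function $g(x_0+a(\cdot-x_0))$ lies in $\mathcal Z_{t/a}$ and tends to $g$ in $H^s$ as $a\to1$. Hence $\bigcup_{t'>t}\mathcal Z_{t'}$ is dense in $\mathcal Z_t$. The corresponding projections converge strongly, and (4) gives the claim.

*For some $x_0$, the function $J$ is not constant.* If $J$ is constant, then by (4) $f$ is orthogonal to every function vanishing near $x_0$. Suppose that this holds at two distinct points. Take a smooth $\chi$ equal to $1$ near the first and $0$ near the second. Then $f$ is orthogonal to both $\chi f$ and $(1-\chi)f$, so $f=0$, a contradiction.

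*Choice of the ball.* Fix such an $x_0$ and a $t_1>0$ with $c_1=J(1)-J(t_1)>0$. The function $J(t)-c_1t$ is upper semicontinuous on $[t_1,1]$ and is larger at $1$ than at $t_1$. It therefore attains its maximum at some $t_*>t_1$. For all small $\tau>0$,
$$J(t_*)-J((1-\tau)t_*)\ge c_1t_*\tau.\tag{9}$$

Let $\mathcal X=D_{t_*}$. Assumption 1 holds on $\mathcal X$ by restriction. Let $W(x)=x_0-x$, cut off smoothly outside a neighbourhood of $\mathcal X_0$. Then $\mathrm{id}+\tau W$ maps $\mathcal X$ onto $D_{(1-\tau)t_*}$. By (4), the left side of (9) is the quantity $\|\Pi_\tau f\|^2$ of Lemma C.1. That lemma gives
$$S(\lambda)\ge c\lambda^{1/(2s+\gamma)}\qquad\text{for small }\lambda .$$
By Lemma A.1(a), $f\notin[\mathcal H]^{\alpha_*}$. Condition (A) holds by Lemma D.2, and Proposition B.5 gives the risk bound. ∎

## Appendix C. Boundary Lemmas

### C.1 Functions supported in a thin layer

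Let $W$ be a smooth vector field, bounded together with all its derivatives. Write $Wg=W\cdot\nabla g$ and $W^*u=-\operatorname{div}(uW)$.

For small $t\ge0$, the map $\Phi_t=\mathrm{id}+tW$ is a diffeomorphism of $\mathbb R^d$. The operators $U_tg=g\circ\Phi_t$ are uniformly bounded and strongly continuous on each $H^r(\mathbb R^d)$, $r\in\mathbb R$. From $U_tg-g=\int_0^tW\cdot U_\tau\nabla g\,d\tau$ we obtain, for $g\in H^{r+1}(\mathbb R^d)$,
$$\|U_tg-g\|_{H^r}\le Ct\|g\|_{H^{r+1}},\qquad t^{-1}(U_tg-g)\to Wg\ \text{ in }H^r.\tag{10}$$

Call $W$ *inward* if $\Phi_t(\mathcal X)\subseteq\mathcal X$ for all small $t\ge0$. Under Assumption 1, $U_t$ then acts on $\mathcal H$. Let $U_t^*$ be its adjoint in $\mathcal H$. Let $\Pi_t$ be the orthogonal projection onto $\ker U_t$, the space of functions vanishing on $\Phi_t(\mathcal X)$.

**Lemma C.1.** *Let Assumption 1 hold, let $p\le C\operatorname{dist}(\cdot,\partial\Omega)^\gamma$, and let $W$ be inward. Then $S(t^{2s+\gamma})\ge c\|\Pi_tf\|^2$ for small $t$.*

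*Proof.* Fix an integer $m>s$. The operator $(I-U_t)^m$ is uniformly bounded on $L^2(\mathbb R^d)$. By (10), its norm from $H^m$ to $L^2(\mathbb R^d)$ is at most $Ct^m$. By interpolation, its norm from $H^s$ is at most $Ct^s$.

Let $g=\Pi_tf$. Then $g=(I-U_t)^mg$ on $\mathcal X$. Applying the last bound to an extension of $g$ gives $\|g\|_{L^2(\Omega)}\le Ct^s\|g\|$.

If $y\in\Omega$ is farther than $t\|W\|_\infty$ from $\partial\Omega$, then $\Phi_t^{-1}(y)\in\Omega$, so $g(y)=0$. Hence $\|g\|_{L^2}^2\le Ct^{2s+\gamma}\|g\|^2$. If $g\ne0$, insert it in (2) and use $\langle f,g\rangle=\|g\|^2$. ∎

### C.2 The boundary form

Assumptions 1 and 2 hold for the rest of this appendix. Define the symmetric operator
$$P_W=WP+PW^*=[W,P]-P\circ\operatorname{div}W .$$
The commutator of pseudodifferential operators of orders $m$ and $m'$ has order $m+m'-1$. An operator of order $m$ maps $H^r$ boundedly into $H^{r-m}$. Both facts hold with bounds depending on finitely many symbol seminorms (Hörmander, 1985, Section 18.1). Thus $P_W:H^{-s}\to H^s$ is bounded, with norm controlled by finitely many derivatives of $W$.

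On $H^{s+1}(\Omega)$, define the continuous symmetric form
$$Q_W(f,g)=(u_f,P_Wu_g)-\langle Wf,g\rangle-\langle f,Wg\rangle,\qquad Q_W(f)=Q_W(f,f).$$
It depends linearly on $W$.

**Lemma C.2.** *Let $W$ be inward. For small $t$ and all $f\in\mathcal H$,*
$$\|f-U_t^*f\|^2\le2\langle f,f-U_tf\rangle+Ct\|f\|^2.\tag{11}$$
*If $f\in H^{s+1}(\Omega)$, then both $\|f-U_t^*f\|^2$ and $\|\Pi_tf\|^2$ equal $tQ_W(f)+o(t)$. In particular, $Q_W\ge0$.*

*Proof.* First let $u_f\in C_c^\infty(\Omega)$, and let $u_t$ be its push-forward under $\Phi_t$. Then $u_t=u_{U_t^*f}$, and $\partial_tu_t=W_t^*u_t$ with $W_t=W\circ\Phi_t^{-1}$. By (5),
$$\frac d{dt}\|U_t^*f\|^2=(u_t,P_{W_t}u_t),\qquad|(u_t,P_{W_t}u_t)|\le C\|U_t^*f\|^2 .$$
Grönwall's inequality and density give $\|U_tU_t^*-I\|\le Ct$. The quadratic forms $t^{-1}\langle(U_tU_t^*-I)f,f\rangle$ are thus uniformly bounded. They converge to $(u_f,P_Wu_f)$ on a dense set, and hence on all of $\mathcal H$.

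Now use the identity
$$\|f-U_t^*f\|^2=\langle(U_tU_t^*-I)f,f\rangle+2\langle f,f-U_tf\rangle .$$
It gives (11). Together with (10), it also gives the expansion of $\|f-U_t^*f\|^2$.

The norm $\|\Pi_tf\|$ is the distance from $f$ to the range of $U_t^*$, so it is at most $\|f-U_t^*f\|$. For the converse, note that
$$\|U_t(f-U_t^*f)\|\le\|U_tf-f\|+\|f-U_tU_t^*f\|\le Ct,$$
and that $\|U_t^*\psi\|^2\ge\frac12\|\psi\|^2$ for small $t$. Hence every $\psi\in\mathcal H$ satisfies
$$\|f-U_t^*(f+\psi)\|^2\ge\|f-U_t^*f\|^2-Ct\|\psi\|+\tfrac12\|\psi\|^2\ge\|f-U_t^*f\|^2-Ct^2 .\qquad∎$$

Let $V$ and $t_0$ be as in Lemma D.3. The fields $V+z$ with $|z|\le1$ are inward. We write $U_{t,z}$ for their operators. After decreasing $t_0$, the inequalities in (10) and (11) hold for $t\le t_0$, uniformly in $z$.

**Lemma C.3.** *We have $\mathcal E=\{f\in H^{s+1}(\Omega):Q_V(f)=0\}$. Moreover, parts (i) and (ii) of Theorem 3.2 hold.*

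*Proof.* Let $f\in\mathcal E$. By (1) and (10), $|\langle f,g-U_{t,z}g\rangle|\le Ct\|g\|$ for all $g\in\mathcal H$. That is,
$$\|f-U_{t,z}^*f\|\le Ct.\tag{12}$$
So $Q_V(f)=0$ by Lemma C.2.

Conversely, let $Q_V(f)=0$ and let $z$ be a unit vector. The forms $Q_{V+z}$ and $Q_{V-z}$ are non-negative and sum to $2Q_V$, so both vanish at $f$. By Cauchy–Schwarz, $Q_{V\pm z}(f,g)=0$ for all $g$. Hence $Q_z(f,g)=0$, which reads
$$\langle f,\partial_zg\rangle=(u_f,P_zu_g)-\langle\partial_zf,g\rangle.\tag{13}$$
For $g\in C_c^\infty(\mathbb R^d)$, the right side is bounded by $C\|g\|_{H^s}$. So every first derivative of $u_f$ lies in $H^{-s}$. Thus $u_f\in H^{1-s}$ and $f\in\mathcal E$.

*Part (i).* The space $\mathcal E$ is closed because $Q_V$ is continuous. Suppose that $\mathcal E=H^{s+1}(\Omega)$. Then (13) gives $|\langle g,\partial_zg\rangle|\le C\|g\|^2$ for every $g\in H^{s+1}(\Omega)$.

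Take $0\ne g\in C_c^\infty(\Omega)$ and put $g_t=g(\cdot+tz)|_{\mathcal X}$. Then $|\frac d{dt}\|g_t\|^2|\le C\|g_t\|^2$, so $g_t\ne0$ for all $t$. This is false for large $t$, because $\mathcal X$ is bounded. Hence $\mathcal E$ is proper.

Smooth functions are dense in $H^{s+1}(\Omega)$. So $\mathcal E$ meets each space listed in (i) in a closed proper subspace, and such a subspace is nowhere dense.

*Part (ii).* Cut $W$ off outside a neighbourhood of $\mathcal X$. Suppose that $f\in\mathcal E$ and $Wf=0$. The distribution kernel of $P_W$ is $(W_x+W_y)k$. By the density of $C_c^\infty(\Omega)$ in $H^{-s}_{\mathcal X}$, we get $P_Wu_f=0$ on $\Omega$. Therefore
$$PW^*u_f=P_Wu_f-Wf=0\qquad\text{on }\Omega .$$
Since $u_f\in H^{1-s}$, we have $W^*u_f\in H^{-s}_{\mathcal X}$, and (5) gives $W^*u_f=0$.

Thus $u_f$ is invariant under the flow of $W$. Its support is a union of complete orbits contained in $\mathcal X$, so it is empty. Hence $f=0$. ∎

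### C.3 Inward mollification

Let $\Omega_h=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge h\}$, and define
$$N_\omega(f)=\|f\|+\sup_{0<t\le t_0,\ |z|\le1}t^{-\omega}\|f-U_{t,z}^*f\| .$$

**Lemma C.4.** *Let $0<\omega<s$. For $f,g\in\mathcal H$ and $0<h\le t_0$,*
$$|\langle f,g\rangle|\le CN_\omega(f)\,h^\omega\big(\|g\|+h^{-s}\|g\|_{L^2(\Omega_h)}\big).\tag{14}$$
*Under Assumption 3, it follows that $S(\lambda)\le CN_\omega(f)^2\lambda^{2\omega/(2s+\gamma)}$ for small $\lambda$. The constants do not depend on $f$.*

*Proof.* Let $\eta$ be a smooth probability density supported in the unit ball. Put $M_t=\int U_{t,z}\,\eta(z)\,dz$. Then
$$|\langle f,g-M_tg\rangle|\le N_\omega(f)\,t^\omega\|g\|.\tag{15}$$
By Lemma D.3, $M_tg(x)=G(x+tV(x))$ on $\mathcal X$, where $G(y)=\int(g\mathbf 1_{\Omega_t})(y+tz)\,\eta(z)\,dz$. The function $G$ is a mollification at scale $t$, and $\mathrm{id}+tV$ has Jacobian $1+O(t)$. Hence
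$$\|M_tg\|_{L^2(\Omega)}\le e^{Ct}\|g\|_{L^2(\Omega_t)},\qquad\|M_tg\|\le Ct^{-s}\|g\|_{L^2(\Omega_t)}.\tag{16}$$

Let $h_j=2^{j-1}h$ for $1\le j\le m$, where $h_m\in(t_0/2,t_0]$. Define $g_0=g$ and $g_j=M_{h_j}g_{j-1}$. Since $\sum_jh_j\le2t_0$, (16) gives
$$\|g_j\|\le Ch_j^{-s}\|g\|_{L^2(\Omega_h)}\qquad(1\le j\le m).$$
Write $g=\sum_{j=1}^m(g_{j-1}-g_j)+g_m$ and apply (15) to each difference. This yields
$$|\langle f,g\rangle|\le CN_\omega(f)\Big(h^\omega\|g\|+\Big(1+\sum_{j=2}^mh_j^{\omega-s}\Big)\|g\|_{L^2(\Omega_h)}\Big).$$
Since $\omega<s$, the inner bracket is at most $Ch^{\omega-s}$. This proves (14).

Assumption 3 gives $\|g\|_{L^2(\Omega_h)}\le Ch^{-\gamma/2}\|g\|_{L^2}$. Take $\lambda=h^{2s+\gamma}$ in (2). ∎

### C.4 The order of $S$

**Proposition C.5.** *Let Assumptions 1–3 hold, and put $\theta=1/(2s+\gamma)\in(0,1)$. The following hold for small $\lambda$.*

*(a) If $f\in H^{s+1}(\Omega)\setminus\mathcal E$, then $S(\lambda)\asymp\lambda^\theta$.*

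*(b) If $f\in\mathcal E$, then $S(\lambda)\le C\lambda^{\theta'}$ for some $\theta'>\theta$.*

*(c) If $0<\omega<\frac12$ and $f\in H^{s+\omega}(\Omega)$, then $S(\lambda)\le C\|f\|_{H^{s+\omega}(\Omega)}^2\lambda^{2\omega\theta}$, with $C$ independent of $f$.*

*Proof.* (a) By Lemma C.3, $Q_V(f)>0$. Lemmas C.2 and C.1 then give the lower bound. By (10) and (11), $N_{1/2}(f)<\infty$. Since $s>d/2\ge\frac12$, Lemma C.4 gives the upper bound.

(b) By (12), $N_\omega(f)<\infty$ for $\omega\le1$. Apply Lemma C.4 with $\frac12<\omega<\min(1,s)$.

(c) By Lemma C.4, it suffices to show that $N_\omega(f)\le CF$, where $F$ is the $H^{s+\omega}(\mathbb R^d)$ norm of any extension of $f$. The functional $N_\omega$ is lower semicontinuous on $\mathcal H$. So by density we may assume that the extension lies in $H^{s+1}(\mathbb R^d)$, in which case $N_\omega(f)$ is finite.

Let $g=f-U_{t,z}f$ on $\mathbb R^d$. We have $\|g\|_{H^{s+\omega}}\le CF$, and (10) gives $\|g\|_{H^{s+\omega-1}}\le CtF$. The Littlewood–Paley pieces $g^{(j)}$ of $g$, $j\ge0$, therefore satisfy
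$$\|g^{(j)}\|_{L^2(\mathbb R^d)}\le CF\,2^{-j(s+\omega)}\min(1,2^jt).$$
Apply (14) to $g^{(j)}$ with $h=2^{-j}t_0$ and sum over $j$. Since $0<2\omega<1$,
$$|\langle f,g\rangle|\le CN_\omega(f)F\sum_{j\ge0}2^{-2j\omega}\min(1,2^jt)\le CN_\omega(f)F\,t^{2\omega}.$$
Now (11) gives $N_\omega(f)^2\le CN_\omega(f)F+CF^2$. Hence $N_\omega(f)\le CF$. ∎

## Appendix D. Auxiliary Results

**Lemma D.1.** *There is $C$ such that, with $\ell_n=C\log n/n$, the inequalities (6) hold with probability at least $1-n^{-2}$ for all large $n$.*

*Proof.* We use the operator Bernstein bound in Li, Zhang and Lin (2023, Lemma C.3), whose proof needs only a bounded kernel. It states that, with probability at least $1-\delta$,
$$\|(T+\ell)^{-1/2}(T_X-T)(T+\ell)^{-1/2}\|\le\tfrac43v+\sqrt{2v},$$
where
$$v=\frac{\kappa^2}{n\ell}\log\frac{4(\|T\|+\ell)\operatorname{Tr}[T(T+\ell)^{-1}]}{\delta\|T\|}.$$
The trace is at most $\kappa^2/\ell$. For $\delta=n^{-2}$, $\ell=\ell_n$ and $C$ large, we have $v\le1/16$, so the norm is at most $\frac12$. Then $\pm(T_X-T)\preceq\frac12(T+\lambda)$ for all $\lambda\ge\ell_n$. ∎

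**Lemma D.2.** *Let Assumption 1 hold. If $p$ is bounded above on $\Omega$ and bounded away from zero on some ball, then (A) holds with $\beta=d/(2s)$.*

*Proof.* The numbers $\sqrt{\lambda_i}$ are the singular values of the embedding $\mathcal H\to L^2(\mu)$. For a ball $D$, the singular values of $H^s(D)\to L^2(D)$ are of order $i^{-s/d}$ (Edmunds and Triebel, 1996, Section 3.3). Extension to a ball containing $\Omega$ gives the upper bound. Extension from a ball on which $p$ is bounded away from zero gives the lower bound. ∎

**Lemma D.3.** *There are a vector field $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ and $t_0\in(0,1]$ such that $x+t(V(x)+z)\in\Omega_t$ for all $x\in\mathcal X$, $|z|\le1$ and $0<t\le t_0$.*

*Proof.* Cover $\partial\Omega$ by finitely many open cylinders $O_j$, in each of which $\Omega$ lies above a Lipschitz graph. Choose a vertical vector $v_j$ so long that the closed ball of radius $2$ around it lies in the upward cone determined by the Lipschitz constant. Add $O_0=\Omega$ and $v_0=0$. Take non-negative $\chi_j\in C_c^\infty(O_j)$ summing to $1$ on $\mathcal X$, and put $V=\sum_j\chi_jv_j$.

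For $|z|\le2$, move from $x$ to $x+t(V(x)+z)$ by the successive steps $t\chi_j(x)(v_j+z)$. For small $t$, each non-zero step takes place inside $O_j$ and keeps the point in $\mathcal X$. So for $|z|\le1$, the ball of radius $t$ around $x+t(V(x)+z)$ lies in $\mathcal X$. The interior of $\mathcal X$ is $\Omega$, and the claim follows. ∎

**Lemma D.4.** *The kernel (3) satisfies Assumptions 1 and 2 with $s=(d+1)/2$.*

*Proof.* The sum in (3), viewed as a kernel on $\mathbb S^d$, has RKHS $H^{(d+1)/2}(\mathbb S^d)$ with an equivalent norm (Bietti and Bach, 2021; Haas et al., 2023). Pulling it back by the smooth embedding $x\mapsto\tilde x/|\tilde x|$ gives the RKHS $H^s(\Omega)$. Multiplying by $|\tilde x||\tilde y|$ and adding $1$ preserve this space. This proves Assumption 1.

The quantity $1-\cos\vartheta_{l+1}$ is an analytic function of $\vartheta_l$, equal to $\vartheta_l^2/2+O(\vartheta_l^3)$. Hence
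$$\vartheta_{l+1}=2\arcsin\sqrt{(1-\cos\vartheta_{l+1})/2}$$
is analytic in $\vartheta_l\in(0,\pi)$ and extends analytically across $0$. The same is then true of the sum in (3), as a function of $\vartheta_0<\pi$.

Since $\vartheta_0^2$ is smooth in $(x,y)$, the kernel is smooth off the diagonal and equals $A_0+A_1\vartheta_0$ near it, with $A_0,A_1$ smooth. For small $z$ we have $\vartheta_0(x,x-z)^2=z^\top G(x,z)z$, where $G$ is smooth and positive definite.

Multiply $k$ by $\chi(x)\chi(y)$, where $\chi\in C_c^\infty$ equals $1$ near $\mathcal X$. Then $k(x,x-z)$ is the sum of a $C_c^\infty$ function and a compactly supported $K(x,z)$ satisfying $|\partial_x^i\partial_z^jK|\le C_{ij}|z|^{1-|j|}$.

Split $K$ smoothly into pieces $K_m$ supported where $|z|\asymp2^{-m}$, for $m\ge0$. Their Fourier transforms in $z$ satisfy, for every $M$,
$$|\partial_x^i\partial_\xi^j\widehat K_m(x,\xi)|\le C_{ijM}\,2^{-m(d+1+|j|)}(1+2^{-m}|\xi|)^{-M}.$$
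Summing over $m$ gives the symbol bounds of order $-(d+1)=-2s$. This proves Assumption 2. ∎
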